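\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\fro}[1]{\| #1 \|_{\textnormal{F}}}
\newcommand{\unf}[2]{#1^{\langle #2\rangle}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Xs}{X_\star}

\title{Restricted optimality of tensor trains for nearest-neighbor eigenvalue problems, with convergence guarantees for DMRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density matrix renormalization group (DMRG) minimizes the energy of a chain of $n$ sites over tensor trains of rank $r$, updating two factors at a time. We analyze this nonconvex problem for nearest-neighbor Hamiltonians. Consider any second-order stationary point of the factorized energy that lies at least $\omega$ below the second eigenvalue. We show that it is at least as good as every tensor train of rank at most $r/(10n\kappa^2)$, where $\kappa$ is the spectral width divided by $\omega$. From any starting point in this energy range, DMRG with a descent safeguard attains the same guarantee, up to the constant, at a linear rate. Without the safeguard, DMRG converges from such a point up to an error proportional to the discarded weight, provided this weight is small. Finally, for chains with bounded local dimension, bounded interactions and a unique ground state with a constant gap, we remove the condition on the starting point: growing the chain, and running safeguarded DMRG for a constant number of boundary terms at each length, approximates the ground state in polynomial time.
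\end{abstract}

\section{Introduction}

We study the rank-constrained eigenvalue problem
\begin{equation}\label{eqn:problem}
\min_{0\neq X\in\F^{d_1\times\dots\times d_n}}\Big\{\f(X)=\frac{\inner{X}{HX}}{\inner{X}{X}} \ :\ \rank(X)\leq r\Big\},
\end{equation}
where $\F$ is $\mathbb{R}$ or $\mathbb{C}$ and $n\geq2$. Here $\rank(X)$ is the \emph{tensor-train rank}, $\max_{1\leq j<n}\rank(\unf{X}{j})$, and the unfolding $\unf{X}{j}$ is the matrix with rows indexed by the first $j$ modes of $X$ and columns indexed by the others. The Hermitian operator $H$ is \emph{nearest-neighbor}:
\begin{equation}\label{eqn:nn}
H=H_1+\dots+H_{n-1},\quad\text{where $H_j$ is Hermitian and acts only on modes $j$ and $j+1$.}
\end{equation}
In physics, $H$ is the Hamiltonian of a spin chain, $\f$ is the energy, and a lowest eigenvector is a ground state. Interactions of any fixed range take the form~\eqref{eqn:nn} after grouping adjacent modes.

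The ambient dimension is exponential in $n$, but $\rank(X)\leq r$ holds exactly when $X$ has a factorization
\begin{equation}\label{eqn:tt}
X(i_1,\dots,i_n)=A_1(i_1)A_2(i_2)\cdots A_n(i_n),
\end{equation}
in which $A_1(i)$ is $1\times r$, $A_n(i)$ is $r\times1$, and the other matrices are $r\times r$ \citep{oseledets}. This is called a tensor train, or matrix product state, and we write $X=\tau(A)$. One approach to~\eqref{eqn:problem} is to apply a local method to the factorized objective $\g(A)=\f(\tau(A))$. A second approach merges two adjacent factors, improves the merged factor, and restores the rank constraint with a truncated singular value decomposition (SVD). Sweeping this two-site update along the chain gives the density matrix renormalization group (DMRG) of \citet{white}, the standard numerical method for one-dimensional quantum systems \citep{schollwock}.

The success of these methods is only partly understood. Ground states of gapped chains are close to tensor trains of polynomial rank \citep{hastings07}, and they can be found in polynomial time \citep{lvv}, but by algorithms quite different from DMRG. For matrices, \citet{hlb} showed that second-order stationary points (SOSPs) of a factorized objective are fixed points of projected gradient descent (PGD). For strongly convex and smooth objectives they deduced \emph{restricted optimality}: a SOSP of rank $r$ is at least as good as every matrix of a suitably smaller rank. Can a moderate excess of rank also protect local methods when there are $n$ factors, at a cost that is polynomial in $n$?

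\subsection{Comparing two-site vs factorized approaches}

For general $H$ the answer is no, already for $n=3$. For nearest-neighbor $H$ we show that it is yes, for both approaches, throughout an explicit region. Let $\lambda_1\leq\lambda_2$ be the two smallest eigenvalues of $H$, counted with multiplicity, and let $\beta>0$ bound the width of its spectrum. Our main result is the following.
\begin{quote}
Every SOSP of $\g$ gives a fixed point of two-site PGD with step size $1/\beta$. If such a fixed point has energy at most $\lambda_2-\omega$, where $\omega>0$, then no tensor of rank at most $r\omega^2/(10n\beta^2)$ has lower energy.
\end{quote}
No assumption is made on the singular values of the unfoldings, or on nondegeneracy of the Hessian. We build on this result as follows.
\begin{itemize}
\item In Section~\ref{sec:conv} we analyze DMRG started below $\lambda_2$. With a descent safeguard, it reaches restricted optimality at a linear rate while keeping the rank fixed. Without the safeguard, it converges linearly up to an error proportional to the weight discarded by truncation, if that weight is small.
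\item In Section~\ref{sec:appl} we consider chains with bounded mode sizes and interactions, and a constant gap $\lambda_2-\lambda_1$. At polynomial rank, every SOSP is either close to the ground state or nearly orthogonal to it. Moreover, $O(n)$ runs of safeguarded DMRG on growing chains approximate the ground state in polynomial time, with no starting point supplied.
\end{itemize}
We do not improve on the running time of the known rigorous algorithms, and our constants are far from practical. The contribution is a guarantee for the factorized landscape and for local sweeps.

\subsection{Notation}

We write $\fro{\cdot}$ for the Euclidean norm of a vector, matrix or tensor, and $\norm{\cdot}$ and $\norm{\cdot}_*$ for the spectral and nuclear norms. The $r$th singular value $\sigma_r(\cdot)$ is zero for a matrix of rank below $r$. The tensor $\Proj_r^j(Y)$ is obtained by keeping $r$ leading terms of an SVD of $\unf{Y}{j}$. All derivatives are taken over $\mathbb{R}$.

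We write $\f_k$ for the optimal value of~\eqref{eqn:problem} at rank $k$. Given a margin $\omega>0$, we set $\kappa=\beta/\omega$. If $\f(X)\leq\lambda_2-\omega$ for some $X$, then $\kappa\geq1$. The \emph{residual} of a unit tensor is $\rho(X)=(H-\f(X))X$, and it is orthogonal to $X$. For unit tensors $X,Y$,
\begin{equation}\label{eqn:lip}
|\f(X)-\f(Y)|\leq\beta\fro{X-Y},\qquad \fro{\rho(X)-\rho(Y)}\leq2\beta\fro{X-Y}.
\end{equation}
To see this, shift $H$ so that $\norm{H}\leq\beta/2$. Then use $\f(X)-\f(Y)=\re\inner{X-Y}{H(X+Y)}$ and $\rho(X)-\rho(Y)=(H-\f(X))(X-Y)+(\f(Y)-\f(X))Y$.

\section{Main result}\label{sec:main}

\subsection{Preliminaries: characterizing critical points}

\subsubsection{Fixed points of two-site PGD}

Let $X$ be a unit tensor and let $1\leq j<n$. We define two orthogonal projections on the tensor space. The map $L_j(X)$ multiplies $\unf{Y}{j}$ on the left by the projection onto the column space of $\unf{X}{j}$. The map $R_j(X)$ multiplies it on the right by the projection onto the row space. Thus $L_j(X)$ acts on modes $1,\dots,j$, while $R_j(X)$ acts on modes $j+1,\dots,n$, and both fix $X$. We set $L_0=R_n=I$. The ranges of the $L_j(X)$ decrease with $j$, and those of the $R_j(X)$ increase.

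The \emph{two-site space} at bond $j$ is the range of the orthogonal projection
\[P_j(X)=L_{j-1}(X)R_{j+1}(X).\]
It contains $X$ and is preserved by $\Proj_r^j$. Every $Y$ in this space has $\rank(\unf{Y}{i})\leq\rank(\unf{X}{i})$ for all $i\neq j$, so only the $j$th rank constraint needs to be enforced. A step of two-site PGD is
\[X\leftarrow\Proj_r^j(X-\eta G_j),\qquad G_j=P_j(X)\rho(X),\]
followed by normalization. A unit tensor $X$ of rank at most $r$ is a \emph{two-site fixed point} if, at every bond, it is a possible outcome of this step with $\eta=1/\beta$. Equivalently,
\begin{equation}\label{eqn:fixed}
L_j(X)G_j=R_j(X)G_j=0\quad\text{and}\quad\norm{\unf{G_j}{j}}\leq\beta\,\sigma_r(\unf{X}{j})\qquad\text{for }1\leq j<n.
\end{equation}

\subsubsection{Critical points of the factorized problem}

A point $A$ with $\tau(A)\neq0$ is a SOSP of $\g$ if $\nabla\g(A)=0$ and $\nabla^2\g(A)\succeq0$. Rescaling $A_1$ does not change $\g$, so we always take $\tau(A)$ to be a unit tensor. By continuity of $\tau$, every factorization of a local minimum of~\eqref{eqn:problem} is a local minimum of $\g$, and hence a SOSP.

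\subsection{Characterization of SOSPs for tensor trains}

\begin{theorem}\label{thm:main}
Let $H$ be nearest-neighbor, let $\omega>0$, and let $\kappa=\beta/\omega$.
\begin{enumerate}
\item[(a)] If $A$ is a SOSP of $\g$, then $X=\tau(A)$ is a two-site fixed point.
\item[(b)] If $X$ is a two-site fixed point with $\f(X)\leq\lambda_2-\omega$, then
\[\f(X)\leq\f_{r'}\quad\text{for every integer $r'\geq1$ with }r\geq10n\kappa^2r'.\]
\item[(c)] Let $\Xs$ be a unit eigenvector for $\lambda_1$ with $\max_j\norm{\unf{\Xs}{j}}_*\leq S$. Every two-site fixed point satisfies
\[\big(\f(X)-\lambda_1\big)\,|\inner{\Xs}{X}|\leq n\beta S/\sqrt r.\]
In particular, if $\lambda_2-\lambda_1\geq2\omega$ and $|\inner{\Xs}{X}|\geq n\kappa S/\sqrt r$, then (b) applies to $X$.
\end{enumerate}
\end{theorem}

\noindent Among unit tensors with energy at most $\lambda_2-\omega$, and for $r\geq10n\kappa^2r'$, we therefore have
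{\small
\[
\left\{\begin{tabular}{@{}c@{}}Local minima\\ at rank $r$\end{tabular}\right\}\subseteq
\left\{\begin{tabular}{@{}c@{}}$\tau(A)$ for\\ SOSPs $A$ of $\g$\end{tabular}\right\}\subseteq
\left\{\begin{tabular}{@{}c@{}}Two-site\\ fixed points\end{tabular}\right\}\subseteq
\left\{\begin{tabular}{@{}c@{}}Tensors at least as good as\\ the global minimum at rank $r'$\end{tabular}\right\}.
\]}
The next result, proved in Appendix~\ref{app:proofs}, shows that neither the restriction on $X$ nor the locality of $H$ can be dropped.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For each $n\geq2$ there is a nearest-neighbor $H$ with $d_j=3$, $0\preceq H_j\preceq I$, $\lambda_2-\lambda_1=1/3$ and $\f_1=\lambda_1$, such that for every $r\leq2^{\lfloor n/2\rfloor}$, problem~\eqref{eqn:problem} has a local minimum that has energy $\lambda_2$ and is orthogonal to the ground state.
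\item[(b)] There is a Hermitian $H$ on $\F^{2\times2\times2}$, not of the form~\eqref{eqn:nn}, such that for every $r\geq2$, $\g$ has a SOSP with $\f_2<\g(A)<\lambda_2$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Claim (a): a SOSP is a two-site fixed point}

We apply the argument of \citet[Theorem 1]{hlb} to two adjacent factors, giving the details in order to cover complex and rank-deficient factors.

Fix $j$ and write $\unf{X}{j}=UV^*$, where $U$ collects the first $j$ factors and $V^*$ the others. Both $U$ and $V$ have $r$ columns. When only $A_j$ varies, $U$ depends linearly on it and ranges over all matrices with columns in a certain subspace $\mathcal U$. This subspace is the column space of the product of the first $j-1$ factors, tensored with $\F^{d_j}$. In the same way, when $A_{j+1}$ varies, $V$ ranges over all matrices with columns in a subspace $\mathcal V$. The span of the matrices $uv^*$ with $u\in\mathcal U$ and $v\in\mathcal V$ contains the unfolded two-site space. Let $G$ be the orthogonal projection of $\unf{\rho(X)}{j}$ onto this span.

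Let $h(Y)=\inner{Y}{(H-\f(X))Y}$, so that $h(Y)\leq\beta\fro{Y}^2$. Since $h\circ\tau=\fro{\tau}^2\cdot(\g-\f(X))$, the point $A$ is also a SOSP of $h\circ\tau$. Expanding $h$ along $(U+tU_1)(V+tV_1)^*$ gives $U^*G=0$, $GV=0$, and
\[2\re\inner{G}{U_1V_1^*}+\beta\fro{U_1V^*+UV_1^*}^2\geq0\]
whenever $U_1$ and $V_1$ have columns in $\mathcal U$ and $\mathcal V$. Suppose $G\neq0$, and let $u,v$ be its leading singular vectors. Then $U^*u=0$. Taking $U_1=-uy^*$ and $V_1=vz^*$ gives
\[2\norm{G}\re(y^*z)\leq\beta\big(\fro{Vy}^2+\fro{Uz}^2\big)\quad\text{for all }y,z\in\F^r.\]
If $Uy=0$ for some $y\neq0$, this fails for $z=ty$ with $t$ large. So $U$ is injective, and by symmetry so is $V$. Hence $\unf{X}{j}$ has rank $r$. Let $(\sigma_r,u_r,v_r)$ be its last singular triple, and take $y=U^*u_r$ and $z=V^*v_r$. The inequality becomes $2\norm{G}\sigma_r\leq2\beta\sigma_r^2$.

In all cases, then, $\norm{G}\leq\beta\sigma_r(\unf{X}{j})$. Viewed as a tensor, $G$ is annihilated by $L_j(X)$ and $R_j(X)$, and $G_j=P_j(X)G$. The map $P_j(X)$ commutes with $L_j(X)$ and $R_j(X)$, and it multiplies the $j$th unfolding by a projection on each side. This proves~\eqref{eqn:fixed}.

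\subsubsection{Claim (b): restricted optimality}

The two-site spaces have polynomial dimension, so in general they see only a small part of the residual. The following observation is the only place where locality enters the proof.

\begin{lemma}\label{lem:local}
Let $L$ and $R$ be orthogonal projections acting on modes $1,\dots,j$ and on modes $j+2,\dots,n$, respectively. If $X$ is a unit tensor with $LX=RX=X$, then $(I-L)\rho(X)=(I-L)R\rho(X)$.
\end{lemma}
\begin{proof}
The term $H_i$ commutes with $R$ if $i\leq j$, and with $L$ if $i\geq j+1$. Since $L$ and $R$ commute, $(I-L)(I-R)$ annihilates each $H_iX$. It also annihilates $X$.
\end{proof}

We also need a substitute for strong convexity, which is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:plane}
Let $X,W$ be unit tensors with $\f(W)<\f(X)\leq\lambda_2-\omega$. Put $s=(1-|\inner{X}{W}|^2)^{1/2}>0$ and $b=|\inner{W}{\rho(X)}|/s$. Then
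\[b\geq\omega s/3\quad\text{and}\quad b^2\geq\omega\big(\f(X)-\f(W)\big).\]
\end{lemma}

Let $X$ be a two-site fixed point. We drop the argument $X$ from the projections, and set $D_j=L_{j-1}-L_j$ for $1\leq j<n$. These are mutually orthogonal projections that annihilate $X$, and their sum is $I-L_{n-1}$. By Lemma~\ref{lem:local} and~\eqref{eqn:fixed},
\[D_j\rho(X)=D_jP_j\rho(X)=D_jG_j=G_j.\]
Since $P_{n-1}=L_{n-2}$, we also have $L_{n-1}\rho(X)=L_{n-1}G_{n-1}=0$. Thus $\rho(X)=\sum_jG_j$ with $G_j\in\range(D_j)$. By~\eqref{eqn:fixed} and the duality of the spectral and nuclear norms, every tensor $W$ satisfies
\begin{equation}\label{eqn:weak}
|\inner{W}{\rho(X)}|\leq\beta\sum_{j=1}^{n-1}\sigma_r(\unf{X}{j})\,\norm{\unf{(D_jW)}{j}}_*.
\end{equation}

Suppose that some unit tensor $W$ of rank at most $r'$ has $\f(W)<\f(X)$, and define $s,b$ as in Lemma~\ref{lem:plane}. The map $D_j$ multiplies the $j$th unfolding on the left by a projection, so $\unf{(D_jW)}{j}$ has rank at most $r'$. Since $D_jX=0$, we have $\sum_j\fro{D_jW}^2\leq s^2$. Therefore
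\begin{equation}\label{eqn:nuc}
\sum_{j=1}^{n-1}\norm{\unf{(D_jW)}{j}}_*\leq\sqrt{nr'}\,s.
\end{equation}
Next, $X$ is at distance $s$ from a multiple of $W$, so the Eckart--Young theorem gives $(r-r')\sigma_r(\unf{X}{j})^2\leq s^2$ for every $j$. Substituting both bounds into~\eqref{eqn:weak},
\[b\leq\beta s\sqrt{\frac{nr'}{r-r'}}<\frac{\omega s}{3},\]
where the last step uses $r-r'>9n\kappa^2r'$. This contradicts Lemma~\ref{lem:plane}.

\subsubsection{Claim (c): overlap with the ground state}

Take $W=\Xs$ in~\eqref{eqn:weak}. The left side equals $(\f(X)-\lambda_1)|\inner{\Xs}{X}|$. On the right, $\sigma_r(\unf{X}{j})\leq1/\sqrt r$ and $\norm{\unf{(D_j\Xs)}{j}}_*\leq S$. This proves the inequality. Under the additional assumptions it gives $\f(X)\leq\lambda_1+\omega\leq\lambda_2-\omega$. \qed

\subsection{Comparison to related work: landscapes of factorizations}

For matrices, restricted optimality with a rank ratio of order $\kappa^2$ was proved for PGD by \citet{jain} and \citet{liubarber}, and for SOSPs by \citet{hlb}. Sharp thresholds for global optimality have since been obtained, for instance by \citet{ouyang} and \citet{mcrae}. For tensors, \citet{frandsen} and \citet{furman} study the landscape of fitting an exactly representable target by Tucker and tree factorizations. \citet{zhang} study the local minima reached by variational flows on matrix product states. Theorem~\ref{thm:main} concerns a different situation:
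\begin{itemize}
\item The minimizer need not have low rank, so the rank constraints may be active.
\item The conditioning is arbitrary, and the required excess rank is polynomial in $n$ and $\kappa$.
\item The conclusion holds for every SOSP in the stated region, for every nearest-neighbor $H$.
\end{itemize}

Two further ingredients of the proof have precedents. For nearest-neighbor $H$, the residual is known to lie in the sum of the two-site spaces; this underlies two-site time integration \citep{haegeman} and the two-site variance \citep{hubig}. The fact that a tensor with small singular values has little overlap with any low-rank tensor is used in the trimming step of \citet{lvv}. Our proof connects these facts through the matrix theorem of \citet{hlb}, which bounds each piece of the residual in exactly the norm that is needed.

\section{Convergence guarantees}\label{sec:conv}

Theorem~\ref{thm:main} describes the points where a local method can stop. We now bound the number of DMRG sweeps needed to reach a comparable energy. A \emph{sweep} updates the bonds $j=1,\dots,n-1$ in order, and $X^{(t)}$ denotes the tensor after $t$ sweeps. By symmetry, the results also hold if any of the sweeps are run in the reverse direction.

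\subsection{Existing results}

Earlier guarantees fall into three groups.
\begin{itemize}
\item Local convergence of alternating methods.\\
\citet{holtz} formulate one-site and two-site methods for tensor trains. \citet{rohwedder} prove local convergence of the one-site method under a rank condition on the Hessian at the solution.
\item Global convergence using the full residual.\\
For positive definite linear systems, \citet{dolgov} obtain a linear rate by enlarging the factors with an approximation of the residual, which increases the rank. \citet{bachmayr} control the ranks of an iteration that thresholds the whole tensor.
\item Polynomial-time algorithms for gapped chains.\\
\citet{lvv}, \citet{huangalg} and \citet{alvv} build subspaces that support the ground state, and reduce their error by applying approximate ground state projections. \citet{hastings09} follows a gapped path of Hamiltonians using operations on the whole state. When the gap is only inverse polynomial, the problem is hard under standard assumptions, even if the ground state has polynomial rank \citep{schuch}.
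\end{itemize}
We know of no earlier result that bounds both the rank and the number of sweeps by polynomials, for a method that works only in the two-site spaces.

\subsection{A restricted optimality guarantee at fixed rank}

The standard DMRG update minimizes $\f$ over the two-site space and then truncates. Truncation can raise the energy, so we add a safeguard. Given the current unit tensor $X_{j-1}$ and $P_j=P_j(X_{j-1})$, the \emph{safeguarded update} at bond $j$ has two steps.
\begin{enumerate}
\item Propose any unit tensor $Z\in\range(P_j)$ of rank at most $r$, such as the standard update. Set $Z_j=Z$ if
\[\f(Z)\leq\f(X_{j-1})-\frac{\omega}{8}\fro{Z-X_{j-1}}^2,\]
and set $Z_j=X_{j-1}$ otherwise.
\item Take one PGD step in the same space:
\[Y_j=Z_j-\frac{1}{2\beta}P_j\rho(Z_j),\qquad \widehat Y_j=\Proj_r^j(Y_j),\qquad X_j=\widehat Y_j/\fro{\widehat Y_j}.\]
\end{enumerate}
Suppose that $\f(X_{j-1})\leq\lambda_2-\omega$ and that the exact two-site minimizer needs no truncation. Then, with its phase aligned to $X_{j-1}$, it passes the test in step 1 by~\eqref{eqn:exact} below, and step 2 leaves it unchanged. So the safeguard acts only when truncation does. With orthogonalized factors, a sweep costs a number of operations polynomial in $n$, $r$ and $\max_jd_j$ \citep{schollwock}. Throughout, we assume exact arithmetic and count dense SVDs and eigendecompositions at polynomial cost.

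\begin{theorem}\label{thm:sweep}
Let $H$ be nearest-neighbor, and let $X^{(0)}$ be a unit tensor of rank at most $r$ with $\f(X^{(0)})\leq\lambda_2-\omega$, where $\omega>0$. If $r\geq300n\kappa^2r'$ for an integer $r'\geq1$, then safeguarded DMRG, with any proposals, satisfies
\[\f(X^{(t)})\leq\f_{r'}+\beta\Big(1+\frac{1}{1024n^2\kappa^2}\Big)^{-t}\quad\text{for all }t\geq0.\]
\end{theorem}

The difficulty is that the two-site spaces change during a sweep. When the unfoldings have small singular values, a tiny step can rotate these spaces by a large angle. The next lemma avoids comparing old and new spaces, by applying Lemma~\ref{lem:local} to a different iterate at each bond.

\begin{lemma}\label{lem:sweep}
Let $X_0,\dots,X_{n-1}$ and $Z_1,\dots,Z_{n-1}$ be unit tensors, with $Z_j$ and $X_j$ in the range of $P_j=P_j(X_{j-1})$. Let
\[M\geq\sum_{j=1}^{n-1}\big(\fro{Z_j-X_{j-1}}+\fro{X_j-Z_j}\big).\]
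Set $L_j=L_j(X_j)$, $D_j=L_{j-1}-L_j$ for $j<n$, and $D_n=L_{n-1}$. Then $D_1,\dots,D_n$ are mutually orthogonal projections with sum $I$, and $D_nX_{n-1}=X_{n-1}$. With the convention $P_n=P_{n-1}$ and $Z_n=Z_{n-1}$,
\[\fro{D_j\rho(X_{n-1})-D_jP_j\rho(Z_j)}\leq2\beta M\quad\text{for }1\leq j\leq n.\]
\end{lemma}
\begin{proof}
Since $L_{j-1}X_j=X_j$, we have $\range(L_j)\subseteq\range(L_{j-1})$. This gives the first claims. For $j<n$, the tensor $X_j$ is fixed by both $L_j$ and $R_{j+1}(X_{j-1})$. Lemma~\ref{lem:local} therefore gives $D_j\rho(X_j)=D_jP_j\rho(X_j)$, and so
\[D_j\rho(X_{n-1})-D_jP_j\rho(Z_j)=D_j\big(\rho(X_{n-1})-\rho(X_j)\big)+D_jP_j\big(\rho(X_j)-\rho(Z_j)\big).\]
Now apply~\eqref{eqn:lip}. For $j=n$, use $D_n=D_nP_{n-1}$ and~\eqref{eqn:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Consider one sweep, from $X_0$ to $X=X_{n-1}$.

\emph{Step 1: the energy decrease controls the movement.} Put $E_j=\widehat Y_j-Z_j$, which lies in $\range(P_j)$. Since $Z_j$ has rank at most $r$, we have $\fro{\widehat Y_j-Y_j}\leq\fro{Z_j-Y_j}$. This rearranges to $2\re\inner{\rho(Z_j)}{E_j}\leq-2\beta\fro{E_j}^2$, and hence
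\[\inner{\widehat Y_j}{(H-\f(Z_j))\widehat Y_j}\leq2\re\inner{\rho(Z_j)}{E_j}+\beta\fro{E_j}^2\leq-\beta\fro{E_j}^2.\]
The tensor $P_j\rho(Z_j)$ is orthogonal to $Z_j$ and has norm at most $\beta$, so $0<\fro{\widehat Y_j}^2\leq2$. It follows that
\[\f(X_j)\leq\f(Z_j)-\tfrac\beta2\fro{E_j}^2\quad\text{and}\quad\fro{X_j-Z_j}\leq2\fro{E_j}.\]
In particular the energy never increases. Lemma~\ref{lem:sweep} applies with $M=\sum_j(\fro{Z_j-X_{j-1}}+2\fro{E_j})$. Each of the $2(n-1)$ terms of this sum comes with an energy decrease of at least $\omega/8$ times its square. By Cauchy--Schwarz,
\begin{equation}\label{eqn:move}
M^2\leq\frac{16n}{\omega}\big(\f(X_0)-\f(X)\big).
\end{equation}

\emph{Step 2: the residual is close to a sum of discarded parts.} Let $T_j=Y_j-\widehat Y_j$, so that $P_j\rho(Z_j)=-2\beta E_j-2\beta T_j$. The discarded part of an SVD has columns orthogonal to the retained part, so $L_jT_j=0$. Also $L_{j-1}T_j=T_j$, and thus $T_j\in\range(D_j)$. By Lemma~\ref{lem:sweep}, $\fro{D_j\rho(X)+2\beta T_j}\leq3\beta M$ for $j<n$, and $\fro{D_n\rho(X)}\leq3\beta M$. By orthogonality,
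\begin{equation}\label{eqn:resid}
\Big\|\rho(X)+2\beta\sum_{j=1}^{n-1}T_j\Big\|_{\textnormal F}\leq3\beta\sqrt n\,M.
\end{equation}

\emph{Step 3: comparison with rank $r'$.} Suppose $\f(X)>\f_{r'}$. Let $W$ be a unit minimizer at rank $r'$, and define $s,b$ as in Lemma~\ref{lem:plane}. Each $X_j$ is within distance $s+M$ of a multiple of $W$, so
\[\norm{\unf{T_j}{j}}\leq\sigma_r(\unf{\widehat Y_j}{j})\leq\sqrt2\,\sigma_r(\unf{X_j}{j})\leq\frac{\sqrt2\,(s+M)}{\sqrt{r-r'}}.\]
Let $W_\perp$ be the component of $W$ orthogonal to $X$, which has norm $s$. For $j<n$ we have $D_jX=0$, so $\inner{W_\perp}{T_j}=\inner{D_jW}{T_j}$, and~\eqref{eqn:nuc} holds for the present projections. Pairing~\eqref{eqn:resid} with $W_\perp$ and dividing by $s$ gives
\[b\leq\theta(s+M)+3\beta\sqrt n\,M,\quad\text{where }\theta=2\sqrt2\,\beta\sqrt{\frac{nr'}{r-r'}}\leq\frac\omega6.\]
The bound on $\theta$ holds because $r-r'\geq288n\kappa^2r'$. The first part of Lemma~\ref{lem:plane} gives $\theta s\leq b/2$, and therefore $b\leq8\beta\sqrt n\,M$. The second part, together with~\eqref{eqn:move}, gives
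\[\f(X)-\f_{r'}\leq b^2/\omega\leq1024n^2\kappa^2\big(\f(X_0)-\f(X)\big).\]
So, for as long as it stays positive, the excess $\f-\f_{r'}$ is divided by at least $1+1/(1024n^2\kappa^2)$ in each sweep. It is at most $\beta$ initially and never increases, which proves the theorem.
\end{proof}

\subsection{A guarantee for the standard algorithm}

In standard DMRG, $Z_j$ is an exact unit minimizer of $\f$ over $\range(P_j)$, and $X_j$ is a normalized SVD truncation of $Z_j$ at bond $j$. The rank may be chosen by any rule. The \emph{discarded weight} $w_j$ is the sum of the squares of the singular values that are dropped. It is routinely used as a proxy for the energy error \citep{schollwock}. The next result, proved in Appendix~\ref{app:proofs}, shows that it does bound this error below $\lambda_2$.

\begin{theorem}\label{thm:standard}
Let $H$ be nearest-neighbor, let $0<\omega\leq(\lambda_2-\lambda_1)/2$, and let $\f(X^{(0)})\leq\lambda_2-\omega$. Suppose that $\sum_jw_j\leq w$ in every sweep of standard DMRG, where $128n^2\kappa^2\beta w\leq\omega$. Then
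\[\f(X^{(t)})-\lambda_1\leq\beta\Big(1+\frac1{64n^2\kappa^2}\Big)^{-t}+128n^2\kappa^2\beta w\quad\text{for all }t\geq0.\]
\end{theorem}

\noindent Unlike Theorem~\ref{thm:sweep}, this result does not bound the rank needed to keep the discarded weight small.

\section{Applications}\label{sec:appl}

We now consider gapped spin chains. Throughout this section, all modes have size $d\geq2$, and
\begin{equation}\label{eqn:gapped}
0\preceq H_j\preceq I,\qquad\lambda_2-\lambda_1\geq\alpha,\qquad\max_j\norm{\unf{\Xs}{j}}_*\leq S,
\end{equation}
where $0<\alpha\leq1$ and $\Xs$ is the unit ground state.

The third condition follows from the first two, with a constant $S=S(d,\alpha)$ that does not depend on $n$. This is the area law for the R\'enyi entropy of order $1/2$, which equals $2\log\norm{\unf{\Xs}{j}}_*$. It was proved by \citet{huangarea}, building on \citet{hastings07} and \citet{aklv}.

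We also use the error bound for tensor-train truncation \citep[Theorem 2.2]{oseledets}: every tensor $Y$ has an approximation $W$ of rank at most $k$ with $\fro{Y-W}^2\leq\sum_j\fro{Y-\Proj_k^j(Y)}^2$. If all unfoldings of $Y$ have nuclear norm at most $S$, then $\sigma_{k+1}(\unf{Y}{j})\leq S/k$, and so
\begin{equation}\label{eqn:approx}
\fro{Y-\Proj_k^j(Y)}^2\leq S^2/k\quad\text{and}\quad\fro{Y-W}^2\leq nS^2/k.
\end{equation}
The spectrum of $H$ has width at most $n$, so $\f(W)-\lambda_1\leq n\min\{1,\fro{\Xs-W}^2\}$ for every $W\neq0$. Therefore
\begin{equation}\label{eqn:fk}
\f_k\leq\lambda_1+n^2S^2/k.
\end{equation}

\subsection{The landscape of a gapped chain}

Theorem~\ref{thm:main} with $\beta=n$ and $\omega=\alpha/2$, together with~\eqref{eqn:fk}, gives the following dichotomy.

\begin{corollary}\label{cor:gapped}
Let $H$ be nearest-neighbor and satisfy~\eqref{eqn:gapped}, and let $r\geq40n^3r'/\alpha^2$ for an integer $r'\geq1$. For every SOSP $A$ of $\g$, the unit tensor $X=\tau(A)$ satisfies
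\[|\inner{\Xs}{X}|<\frac{2n^2S}{\alpha\sqrt r}\qquad\text{or}\qquad\f(X)\leq\f_{r'}\leq\lambda_1+\frac{n^2S^2}{r'}.\]
\end{corollary}

\noindent In the second case $1-|\inner{\Xs}{X}|^2\leq n^2S^2/(\alpha r')$. So a polynomial rank removes all inaccurate SOSPs whose overlap with the ground state exceeds a given inverse polynomial. By Theorem~\ref{thm:lower}(a), local minima orthogonal to the ground state can persist up to exponential rank.

\subsection{Computing the ground state without a starting point}

DMRG is traditionally initialized by growing the chain one site at a time. The missing part of the chain influences the part already built, and we model this influence by an extra mode of constant size. The correct coupling to this mode is unknown, so we try every coupling in a finite net. Varying the boundary conditions goes back to \citet{whitenoack}. Enumerating boundary data over a net is the device of \citet{aharonov} and \citet{lvv}. The new point is that DMRG sweeps are enough to keep the errors from accumulating along the chain.

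Define the constants
\[\epsilon=\alpha^3/40000,\qquad k=\lceil S^2/\epsilon^2\rceil,\qquad m=(d+1)k,\qquad\Lambda=2/\epsilon^2.\]
For each $1\leq\ell\leq m$, choose a finite $\epsilon$-net, in spectral norm, inside the set of Hermitian operators $B$ on $\F^d\otimes\F^\ell$ with $0\preceq B\preceq(\Lambda+1)I$. Let $\mathcal B$ be the union of these nets. Its size does not depend on $n$. For $B\in\mathcal B$ and $1\leq j<n$, define the nearest-neighbor operator
\[H^{j,B}=H_1+\dots+H_{j-1}+B\quad\text{on }(\F^d)^{\otimes j}\otimes\F^\ell,\]
where $B$ acts on the last two modes. For these operators we run safeguarded DMRG with
\[\beta=n+\Lambda,\quad\omega=\alpha/2,\quad r'=\lceil16n^3S^2/\epsilon^2\rceil,\quad r=\max\{m,\lceil300n\kappa^2r'\rceil\},\]
for $T=\lceil2048n^2\kappa^2\log(\beta/\epsilon)\rceil$ sweeps. This makes the last term in Theorem~\ref{thm:sweep} at most $\epsilon$.

The procedure keeps a list $\mathcal L_j$ of subspaces of $(\F^d)^{\otimes j}$, starting from $\mathcal L_0=\{\F\}$.
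\begin{enumerate}
\item For $j=1,\dots,n-1$ and each $B\in\mathcal B$, minimize the Rayleigh quotient of $H^{j,B}$ over the union of the spaces $\mathcal U\otimes\F^d\otimes\F^\ell$ with $\mathcal U\in\mathcal L_{j-1}$. Run $T$ safeguarded sweeps from the minimizer. Add the column space of the $j$th unfolding of the result to $\mathcal L_j$.
\item Minimize $\f$ over the union of the spaces $\mathcal U\otimes\F^d$ with $\mathcal U\in\mathcal L_{n-1}$, and call the unit minimizer $X^{(0)}$.
\end{enumerate}
Every listed subspace has dimension at most $m$, so these minimizations are eigenvalue problems of constant size. Each subspace is the column space of an unfolding of a tensor of rank at most $r$. Since $m\leq r$, all starting points have rank at most $r$.

\begin{theorem}\label{thm:cold}
Let $H$ be nearest-neighbor and satisfy~\eqref{eqn:gapped}. Then the procedure above returns $X^{(0)}$ with $\f(X^{(0)})\leq\lambda_1+\alpha/8$. For any $0<\delta\leq1$, safeguarded DMRG on $H$, started at $X^{(0)}$ with a suitable rank, then reaches energy at most $\lambda_1+\delta$. With the standard proposals, the total number of operations is at most $C(d,\alpha,S)\cdot(n/\delta)^{c}$, where $c$ is an absolute constant.
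\end{theorem}

\noindent By the area law, the prefactor can be taken to depend only on $d$ and $\alpha$. The proof uses the fact that cutting a tensor at a single bond has an energy cost independent of $n$; a similar estimate appears in \citet{lvv}.

\begin{lemma}\label{lem:cut}
Let $Y=Y_1+Y_2$ be a unit tensor with $\inner{Y_1}{Y_2}=\inner{Y_1}{(H-H_j)Y_2}=0$ and $\fro{Y_2}^2\leq1/2$. If $\norm{H_j}\leq1$, then
\[\f(Y_1)-\lambda_1\leq2\big(\f(Y)-\lambda_1\big)+4\fro{Y_2}.\]
The two orthogonality conditions hold if $Y_1=\Proj_k^j(Y)$.
\end{lemma}
\begin{proof}
The form $q(Y)=\inner{Y}{(H-\lambda_1)Y}$ is nonnegative, and $q(Y)=q(Y_1)+q(Y_2)+2\re\inner{Y_1}{H_jY_2}$. So $q(Y_1)\leq q(Y)+2\fro{Y_2}$, and we divide by $\fro{Y_1}^2\geq1/2$. For an SVD truncation, the two parts have orthogonal column spaces and orthogonal row spaces. Each term of $H-H_j$ acts on only one side of the bond, so it preserves one of these orthogonality relations.
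\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
We prove the following statement by induction on $j=0,\dots,n-1$.
\begin{quote}
For some $\mathcal U\in\mathcal L_j$ there is a unit tensor $X\in\mathcal U\otimes(\F^d)^{\otimes(n-j)}$ with $\rank(\unf{X}{j})\leq k$ and $\f(X)\leq\lambda_1+\alpha/8$.
\end{quote}
For $j=0$ take $X=\Xs$, whose zeroth unfolding is a single row. Now suppose that $\mathcal U$ and $X$ satisfy the statement at $j-1$.

\emph{Step 1: a small model for the rest of the chain.} Let $X'$ be the normalization of $\Proj_k^j(\Xs)$. By~\eqref{eqn:approx} the discarded part has norm at most $\epsilon$, so Lemma~\ref{lem:cut} gives $\f(X')\leq\lambda_1+4\epsilon$. Since $\rank(\unf{X}{j})\leq dk$, there is a subspace $\mathcal V_0\subseteq(\F^d)^{\otimes(n-j)}$ of dimension at most $m$ such that $X,X'\in(\F^d)^{\otimes j}\otimes\mathcal V_0$.

Let $a_-$ and $a_+$ be the smallest eigenvalues of $\sum_{i<j}H_i$ and $\sum_{i>j}H_i$. Put $K=\sum_{i>j}H_i-a_+I\succeq0$, which acts on modes $j+1,\dots,n$. Testing $H$ on a product of lowest eigenvectors of the two sums shows that $\lambda_1\leq a_-+a_++1$. Since $H\succeq(a_-+a_+)I+K$, for $Y\in\{X,X'\}$ we get
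\[\inner{Y}{KY}\leq\f(Y)-\lambda_1+1\leq2.\]
Compress $K$ to $\mathcal V_0$, and let $\mathcal V\subseteq\mathcal V_0$ be the span of the eigenvectors of this compression with eigenvalue at most $\Lambda$. Let $\Pi$ be the orthogonal projection onto $(\F^d)^{\otimes j}\otimes\mathcal V$. For $Y\in\{X,X'\}$, Markov's inequality gives $\fro{Y-\Pi Y}^2\leq2/\Lambda=\epsilon^2$. Lemma~\ref{lem:cut} applies with $Y_1=\Pi Y$, because $\Pi$ commutes with $\sum_{i<j}H_i$ and with the compression of $K$. Thus
\begin{equation}\label{eqn:projected}
\f(\Pi X)\leq\lambda_1+\alpha/4+4\epsilon\quad\text{and}\quad\f(\Pi X')\leq\lambda_1+12\epsilon.
\end{equation}

\emph{Step 2: one run starts below the second eigenvalue.} Identify $\mathcal V$ isometrically with $\F^\ell$. The compression of $H-a_+I$ to $\range(\Pi)$ is $\sum_{i<j}H_i+B_0$, where $B_0$ is the compression of $H_j+K$ to $\F^d\otimes\mathcal V$. Since $0\preceq B_0\preceq(\Lambda+1)I$, some $B\in\mathcal B$ has $\norm{B-B_0}\leq\epsilon$.

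Let $\widetilde\f$ be the Rayleigh quotient of $H^{j,B}+a_+I$, and let $\widetilde\lambda_2$ be the second eigenvalue of this operator. The shift by $a_+$ has no effect on the algorithm. We have $|\widetilde\f-\f|\leq\epsilon$ on $\range(\Pi)$, and so the Courant--Fischer theorem gives $\widetilde\lambda_2\geq\lambda_2-\epsilon$. The tensor $\Pi X$ lies in $\mathcal U\otimes\F^d\otimes\mathcal V$. By~\eqref{eqn:projected}, the starting point of the run for this $B$ therefore has
\[\widetilde\f\leq\lambda_1+\alpha/4+5\epsilon\leq\widetilde\lambda_2-\alpha/2.\]
The operator has $j+1\leq n$ modes and spectral width at most $\beta$, so Theorem~\ref{thm:sweep} applies to this run.

\emph{Step 3: the sweeps remove the inherited error.} Let $Y$ be the normalization of $\Pi X'$. It is obtained from $\Xs$ by applying an operator of norm at most $1/(1-\epsilon^2)\leq2$ to modes $j+1,\dots,n$. As a tensor with $j+1$ modes, its unfoldings therefore have nuclear norm at most $2S$. By~\eqref{eqn:approx}, it is within distance $2S\sqrt{n/r'}\leq\epsilon/(2n)$ of a tensor $W\in(\F^d)^{\otimes j}\otimes\F^\ell$ of rank at most $r'$. The normalization of $W$ is within $\epsilon/n$ of $Y$. Since $H$ has spectral width at most $n$, \eqref{eqn:lip} and~\eqref{eqn:projected} give $\f(W)\leq\lambda_1+13\epsilon$.

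By Theorem~\ref{thm:sweep}, the output $Z$ of the run satisfies $\widetilde\f(Z)\leq\widetilde\f(W)+\epsilon$. Viewing $Z$ as an element of $\range(\Pi)$, we conclude that
\[\f(Z)\leq\lambda_1+16\epsilon.\]

\emph{Step 4: return to rank $k$.} By the gap condition, $Z$ is within distance $4\sqrt{\epsilon/\alpha}$ of its projection onto $\Xs$. Hence
\[\fro{Z-\Proj_k^j(Z)}\leq4\sqrt{\epsilon/\alpha}+\epsilon\leq\alpha/40.\]
Lemma~\ref{lem:cut} now gives $\f(\Proj_k^j(Z))\leq\lambda_1+32\epsilon+\alpha/10\leq\lambda_1+\alpha/8$. The $j$th unfolding of $\Proj_k^j(Z)$ has its columns in the column space of $\unf{Z}{j}$, which belongs to $\mathcal L_j$. This completes the induction.

The case $j=n-1$ gives $\f(X^{(0)})\leq\lambda_1+\alpha/8\leq\lambda_2-\alpha/2$. Finally, apply Theorem~\ref{thm:sweep} to $H$ itself, with the same $\beta$ and $\omega$, comparison rank $r''=\lceil2n^2S^2/\delta\rceil$, and working rank $\max\{r,\lceil300n\kappa^2r''\rceil\}$. By~\eqref{eqn:fk}, the energy is at most $\lambda_1+\delta$ after $\lceil2048n^2\kappa^2\log(2\beta/\delta)\rceil$ sweeps. There are $(n-1)|\mathcal B|+1$ runs in total. In each of them, the rank and the number of sweeps are bounded by fixed powers of $n/\delta$, times constants depending only on $d$, $\alpha$ and $S$. This proves the bound on the cost.
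\end{proof}

\section{Discussion}

We have shown that restricted optimality extends from matrix factorizations to tensor trains of any length, for nearest-neighbor eigenvalue problems and energies below the second eigenvalue. Locality splits the residual into one piece per bond, and second-order stationarity makes each piece small when tested against low-rank tensors. The same mechanism gives a linear rate for DMRG sweeps, and it leads to a polynomial-time method for gapped chains in which these sweeps do all of the error reduction.

Several questions remain. We do not know whether standard DMRG, with no safeguard, satisfies Theorem~\ref{thm:sweep} at a polynomial rank, or whether the rank ratio $n\kappa^2$ is sharp. The net in Theorem~\ref{thm:cold} is very large, and it would be useful to find conditions under which a few boundary terms suffice. It would also be interesting to extend the analysis to long-range interactions, where Theorem~\ref{thm:lower}(b) shows that second-order stationarity alone is not enough.

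\appendix

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Index each mode by $\{0,1,2\}$. Let $H$ be diagonal, with entry
\[\tfrac13\mathbf 1\{i_1\neq0\}+\tfrac23\,\#\{j:\text{exactly one of }i_j,i_{j+1}\text{ is }0\}\]
at the index $(i_1,\dots,i_n)$. This has the form~\eqref{eqn:nn} with $0\preceq H_j\preceq I$. The entry is $0$ at $(0,\dots,0)$, equals $1/3$ on $\{1,2\}^n$, and is at least $2/3$ elsewhere. So $\f_1=\lambda_1=0$ and $\lambda_2=1/3$.

Let $j=\lfloor n/2\rfloor$. Choose $r$ distinct row indices of the $j$th unfolding from $\{1,2\}^j$, and $r$ distinct column indices from $\{1,2\}^{n-j}$. Let $\unf{X}{j}$ equal $I_r/\sqrt r$ on this submatrix and zero elsewhere. The tensor $X$ has $r$ nonzero entries, so its rank is at most $r$. It has energy $1/3$ and is orthogonal to the ground state.

Let $Y$ be close to $X$ with rank at most $r$. Adding the all-zero row index and column index to the chosen ones gives a singular submatrix
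\[\begin{pmatrix}C&u\\ v^*&y\end{pmatrix}\]
of $\unf{Y}{j}$, where $y=Y(0,\dots,0)$. Here $C$ is close to $I_r/\sqrt r$ and $v$ is close to zero. Hence $y=v^*C^{-1}u$, and $|y|\leq\fro{u}$ once $Y$ is close enough to $X$. The entries of $u$ sit at indices where $H$ is at least $2/3$, so
\[\inner{Y}{(H-\tfrac13I)Y}\geq\tfrac13\big(\fro{u}^2-|y|^2\big)\geq0.\]
Thus $X$ is a local minimum.

(b) Index each mode by $\{0,1\}$. Let $H$ have diagonal entries $i_1+i_2+i_3$, the entry $-2$ in the two positions linking $(0,0,0)$ and $(1,1,1)$, and zeros elsewhere. Then $\lambda_1=-1$ and $\lambda_2=1$. The ground state is supported on these two indices, so $\f_2=-1$.

For each $j$, let $A_j(1)=0$, and let $A_j(0)$ have a one in its first entry and zeros elsewhere. Then $\g(A)=0$. After any perturbation of the factors of size $t$, the $(1,1,1)$ entry of the tensor is $O(t^3)$. The diagonal part of $H$ is nonnegative, so $\g\geq-O(t^3)$. Therefore $\nabla\g(A)=0$ and $\nabla^2\g(A)\succeq0$.
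\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Write $W=cX+s\xi$, where $\xi$ is a unit tensor orthogonal to $X$ and $|c|\leq1$. Compress $H-\f(X)$ to the span of $X$ and $\xi$. In this basis the compression has diagonal entries $0$ and some $a$, and off-diagonal entries of modulus $b$. Write its eigenvalues as $-p\leq0\leq q$. Then $pq=b^2$ and $a=q-p$. By the Courant--Fischer theorem, $q\geq\lambda_2-\f(X)\geq\omega$.

The second claim follows from $\f(X)-\f(W)\leq p=b^2/q$. For the first,
\[0>\f(W)-\f(X)\geq-2sb+s^2(q-b^2/q).\]
With $t=b/q$, this gives $s\leq2t+st^2$. If $t\leq1$ we get $s\leq3t$, and if $t>1$ the same bound holds because $s\leq1$. Hence $b\geq qs/3\geq\omega s/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Consider one sweep from $X_0$ to $X=X_{n-1}$, with $\f(X_0)\leq\lambda_2-\omega$. Phases do not affect the algorithm, so we choose them such that $c_j=\inner{X_{j-1}}{Z_j}\geq0$.

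The tensor $Z_j$ is a lowest eigenvector of the compression of $H$ to $\range(P_j)$, so $P_j\rho(Z_j)=0$. All other eigenvalues of this compression are at least $\lambda_2$. Whenever $\f(Z_j)\leq\lambda_2$, it follows that
\begin{equation}\label{eqn:exact}
\f(X_{j-1})-\f(Z_j)\geq\big(\lambda_2-\f(Z_j)\big)(1-c_j^2)\geq\tfrac12\big(\lambda_2-\f(Z_j)\big)\fro{Z_j-X_{j-1}}^2.
\end{equation}
The truncated tensor $X_j$ lies in the same space, and $\inner{Z_j}{X_j}=\sqrt{1-w_j}$. Therefore
\[\f(X_j)\leq\f(Z_j)+\beta w_j\quad\text{and}\quad\fro{X_j-Z_j}^2\leq2w_j.\]
Since $\f(Z_j)\leq\f(X_{j-1})$ and $\beta w\leq\omega/2$, all energies during the sweep are at most $\lambda_2-\omega/2$.

Put $\Delta=\f(X_0)-\f(X)$, which may be negative. Summing~\eqref{eqn:exact} gives $\sum_j\fro{Z_j-X_{j-1}}^2\leq4(\Delta+\beta w)/\omega$. The total movement $M=\sum_j(\fro{Z_j-X_{j-1}}+\fro{X_j-Z_j})$ therefore satisfies $M^2\leq8n(\Delta+2\beta w)/\omega$. By Lemma~\ref{lem:sweep},
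\[\fro{\rho(X)}^2\leq4n\beta^2M^2\leq32n^2\beta^2(\Delta+2\beta w)/\omega.\]
On the other hand, $(H-\lambda_1)(H-\lambda_2)\succeq0$ gives Temple's inequality,
\[\fro{\rho(X)}^2\geq\big(\f(X)-\lambda_1\big)\big(\lambda_2-\f(X)\big)\geq\tfrac\omega2\big(\f(X)-\lambda_1\big).\]
With $N=64n^2\kappa^2$ and $\delta_\star=2N\beta w$, these two bounds give $\f(X)-\lambda_1\leq N\Delta+\delta_\star$, or equivalently
\[\f(X)-\lambda_1-\delta_\star\leq\frac{N}{N+1}\big(\f(X_0)-\lambda_1-\delta_\star\big).\]
By assumption $\lambda_1+\delta_\star\leq\lambda_1+\omega\leq\lambda_2-\omega$. So $\f(X)\leq\lambda_2-\omega$, and the argument applies again to the next sweep. Iterating proves the theorem.
\end{proof}

\end{document}
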